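\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{o_{\pr}(1)}
\newcommand{\Op}{O_{\pr}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\HR}{H\"usler--Reiss}

\title{An elementary proof of asymptotic normality for clipped moment
estimators of the \HR{} variogram matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Segers estimate the variogram matrix of a \HR{} multivariate generalized Pareto distribution from moments of clipped excesses, and they derive a Gaussian limit by weighted empirical process theory. We obtain this limit from monotonicity, Chebyshev's inequality, dominated convergence and Lyapunov's central limit theorem. The argument works under their assumptions and isolates a bias term that is missing from their statement. The term vanishes if their growth condition on the number of exceedances is tightened by a logarithmic factor. It also vanishes without any tightening under the error bound on which their proof relies. A counterexample shows that the theorem as originally stated is false, and that the logarithmic factor is exactly what is needed in general.
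\end{abstract}

\section{Introduction}

The risk of floods, financial losses or network disruptions depends on how often several variables are large together. A popular model for such joint extremes is the family of \citet{HR1989}, whose dependence structure is encoded in a variogram matrix. In practice, the matrix has to be estimated from the $k$ largest of $n$ observations of each variable, and the unknown margins are removed by passing to ranks.

The empirical variogram of \citet{EV2022} is a standard estimator for this purpose; concentration bounds for it were obtained by \citet{ELV2021}. To reduce its bias under weak tail dependence, \citet{HS2026} clip the excesses from below and match their moments of order $\ell=1$ or $\ell=2$. Their main result, Theorem~4.8, asserts joint asymptotic normality of the resulting estimators, provided a second-order condition holds with exponent $\xi$ and $\sqrt{k}\,(k/n)^\xi\to0$.

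A clipped sample moment is an integral of the empirical tail copula against a measure with infinite mass near zero. For this reason, it is not enough to know the limit of the tail copula process in the supremum norm, for which see \citet{EKS2012} and \citet{BCEV2026}. Following \citet{EDL2006}, \citet{HS2026} prove a weighted functional central limit theorem by bracketing. They combine it with a Skorokhod construction, a Gaussian maximal inequality, and weighted bounds on quantile processes and on derivatives of the tail copula. We know of no other proof in the literature.

We show that no functional limit theorem is needed. The ranks enter through two random thresholds, and the statistic is monotone in each of them. An expansion at deterministic thresholds, which takes only a variance computation, therefore carries over to the random ones. Moreover, moving one threshold changes a joint count by no more than it changes the marginal count. This bounds the remainder at the point $x$ by $5\sqrt{x}$ in $L^2$, so that the pointwise expansion can be integrated. Both devices are classical. The use of monotonicity follows the treatment of sample quantiles by \citet{G1971}, and integrating pointwise limits under a moment bound is in the spirit of \citet{CK1986}. The integral representation of the moments is taken from \citet{HS2026}; similar ones appear in \citet{EV2022}.

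The proof also shows that the statement of the theorem needs a correction, so that we do not prove it verbatim. Under the original assumptions, we obtain the original limit after subtracting a bias term of order at most $\sqrt{k}\,(k/n)^\xi\{\log(n/k)\}^{\ell/2}$. If this quantity tends to zero, the original conclusion follows. For every other sequence $k$ in the original range, we construct a distribution that satisfies the assumptions and violates the conclusion. The theorem is thus proved for exactly those sequences $k$ for which it is true. We also prove it on the entire original range under a weak form of an error bound that is used, but not assumed, in the original proof.

Sections~\ref{sec:back} and~\ref{sec:est} recall the model and the estimators. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:concl}. Appendix~\ref{sec:proofs} contains the proofs, none of which relies on a result of \citet{HS2026}.

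\paragraph{Notation.}
Vectors are set in bold, and operations on them act coordinate by coordinate. We write $\wedge$ for the minimum, $\vee$ for the maximum, $x_+=x\vee0$, and $\|\cdot\|_2$ for the norm of $L^2(\pr)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The relation $A_n\le A_n'+\op$ means that $(A_n-A_n')_+\to0$ in probability.

\section{Background}
\label{sec:back}

\subsection{Multivariate generalized Pareto distributions and tail copulas}

Let $V=\{1,\ldots,d\}$ with $d\ge2$, and let $\bm X=(X_i,i\in V)$ have continuous margins $F_i$. Put $U_i=1-F_i(X_i)$, and let $C$ be the distribution function of $\bm U$. The vector $\tilde{\bm X}=-\log\bm U$ is in the domain of attraction of $\bm Y$ if the law of $\tilde{\bm X}-u$ given $\tilde{\bm X}\nleq u$ converges weakly to that of $\bm Y$ as $u\to\infty$. The limit is a standard multivariate generalized Pareto distribution (MGPD). An equivalent requirement is the existence of the \emph{tail copula}
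\begin{equation}
\label{eq:R}
R(\bm x)=\lim_{p\downarrow0}p^{-1}C(p\bm x),\qquad \bm x\in[0,\infty]^d\setminus\{(\infty,\ldots,\infty)\},
\end{equation}
and $R$ and the law of $\bm Y$ determine each other; see \citet[Chapter~8]{BGST2004}. Subscripts indicate margins. For instance, $R_{ij}(x,y)$ is the value of $R$ at the point with $i$-th coordinate $x$, $j$-th coordinate $y$ and all other coordinates infinite. The partial derivatives of $R_{ij}$ in $x$ and $y$ are $\dot R^i_{ij}$ and $\dot R^j_{ij}$. If $\bm Y^{(j)}$ denotes $\bm Y$ conditioned on $Y_j>0$, then
\begin{equation}
\label{eq:YR}
\pr\bigl(Y_i^{(j)}\ge-\log x\bigr)=R_{ij}(x,1),\qquad x>0 .
\end{equation}

\subsection{The \HR{} model}

Let $\bm\Gamma=(\gamma_{ij})$ be a variogram matrix, that is, symmetric and conditionally negative definite with zero diagonal. In the \HR{} MGPD, each $\bm Y^{(m)}$ is the sum of a standard exponential variable and an independent Gaussian vector with means $-\gamma_{im}/2$ and covariances $(\gamma_{im}+\gamma_{jm}-\gamma_{ij})/2$. For $\gamma_{ij}>0$, we have $R_{ij}=R(\cdot,\cdot\,;\gamma_{ij})$, where
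\begin{equation}
\label{eq:HR}
R(x,y;\gamma)=x\,\bar\Phi(z_1)+y\,\bar\Phi(z_2),\qquad
z_{1}=\frac{\sqrt\gamma}{2}+\frac{\log(x/y)}{\sqrt\gamma},\quad z_2=\sqrt\gamma-z_1 .
\end{equation}
Since $x\phi(z_1)=y\phi(z_2)$, the partial derivatives in $x$ and $y$ are $\bar\Phi(z_1)$ and $\bar\Phi(z_2)$. They are continuous on $(0,\infty)^2$ and satisfy
\begin{equation}
\label{eq:partial}
0\le\dot R^i_{ij}(x,y)\le1,\qquad 0\le y\,\dot R^j_{ij}(x,y)\le R_{ij}(x,y)\le x .
\end{equation}

\section{Clipped moment estimators}
\label{sec:est}

Fix a clipping level $c\ge0$. For $\ell=1,2$, define the weight
\[
w_\ell(x)=\frac{\ell\,(c-\log x)^{\ell-1}}{x},\qquad 0<x<\exp(c).
\]
Integrals without limits are taken over $(0,\exp(c))$. We have $\int x^\delta w_\ell(x)\dd x<\infty$ for every $\delta>0$, and
\begin{equation}
\label{eq:layer}
(y+c)_+^\ell=\int\I\{y\ge-\log x\}\,w_\ell(x)\dd x .
\end{equation}
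By \eqref{eq:YR}, the clipped moment $\E\{(Y_i^{(j)}+c)_+^\ell\}$ of a \HR{} MGPD thus equals $e^{(\ell)}(\gamma_{ij})$, where
\begin{equation}
\label{eq:e}
e^{(\ell)}(\gamma)=\int R(x,1;\gamma)\,w_\ell(x)\dd x .
\end{equation}

\begin{lemma}[Derivatives of the moment functions]
\label{lem:der}
For $\gamma>0$ and $z=(c-\gamma/2)/\sqrt\gamma$,
\[
e^{(1)\prime}(\gamma)=-\tfrac12\Phi(z)<0,\qquad
e^{(2)\prime}(\gamma)=(\gamma/2-c)\,\Phi(z)-\sqrt\gamma\,\phi(z)<0 .
\]
\end{lemma}

Given a sample $\bm X_1,\ldots,\bm X_n$ and an integer $k=k(n)$, put
\[
q=q_n=\frac kn,\qquad
\hat F_i(x)=\frac1{n+1}\sum_{t=1}^n\I\{X_{ti}\le x\},\qquad
\hat Y_{ti}=\log\frac{q}{1-\hat F_i(X_{ti})} .
\]
For $i\ne j$, the sample moments and the estimators $\hat\gamma^{(\ell)}_{n,ij}$ of \citet{HS2026} are defined by
\begin{equation}
\label{eq:est}
\hat e^{(\ell)}_{n,ij}=\frac1k\sum_{t=1}^n(\hat Y_{ti}+c)_+^\ell\,\I\{\hat Y_{tj}\ge0\},\qquad
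e^{(\ell)}\bigl(\hat\gamma^{(\ell)}_{n,ij}\bigr)=\frac{\hat e^{(\ell)}_{n,ij}+\hat e^{(\ell)}_{n,ji}}2 .
\end{equation}

\section{Asymptotic normality}
\label{sec:results}

The following three conditions are the hypotheses of Theorem~4.8 in \citet{HS2026}.

\begin{assumption}
\label{as:model}
The vectors $\bm X_1,\ldots,\bm X_n$ are independent and distributed as $\bm X$. The margins of $\bm X$ are continuous, and $\tilde{\bm X}$ is attracted by a \HR{} MGPD with $\gamma_{ij}>0$ for all $i\neq j$.
\end{assumption}

\begin{assumption}
\label{as:second}
For some $\xi,K>0$, all $I\subset V$ with $|I|=2$ and all $p\in(0,1)$,
\[
\sup_{\bm x\in[1,\infty]^2}\bigl|\pr\bigl(\bm F_I(\bm X_I)\le1-p/\bm x\bigm|\bm F_I(\bm X_I)\nleq1-p\bigr)-\pr\bigl(\bm Y_{(I)}\le\log\bm x\bigr)\bigr|\le Kp^\xi,
\]
where $\bm F_I(\bm X_I)=(F_i(X_i),i\in I)$ and $\bm Y_{(I)}$ follows the MGPD that attracts $\tilde{\bm X}_I$.
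\end{assumption}

\begin{assumption}
\label{as:k}
We have $k\to\infty$ and $k=o(n^{\xi/(\xi+1/2)})$, that is, $\sqrt k\,q^\xi\to0$.
\end{assumption}

The original version of Assumption~\ref{as:second} has $\bm x$ in place of $\log\bm x$. This is a misprint: $\bm Y_{(I)}$ is on the exponential scale, and without the logarithm the bound would always fail at $\bm x=(1,1)$. In terms of $D_{ij}=C_{ij}-R_{ij}$, the assumption says that, for some constant $K'$,
\begin{equation}
\label{eq:D}
|D_{ij}(u,v)|\le K'(u\vee v)^{1+\xi},\qquad u,v\in[0,1],\ i\neq j;
\end{equation}
see Lemma~\ref{lem:second}.

To describe the limit, let $W$ be a continuous centered Gaussian process with $\E\{W(\bm x)W(\bm y)\}=R(\bm x\wedge\bm y)$, and put
\begin{equation}
\label{eq:B}
\begin{aligned}
B_{ij}(x,1)&=W_{ij}(x,1)-\dot R^i_{ij}(x,1)W_i(x)-\dot R^j_{ij}(x,1)W_j(1),\\
G^{(\ell)}_{ij}&=\int B_{ij}(x,1)\,w_\ell(x)\dd x .
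\end{aligned}
\end{equation}
The bias at the threshold $qy$ is the deterministic quantity
\[
\beta^{(\ell)}_{n,ij}(y)=\sqrt k\int q^{-1}D_{ij}(qx,qy)\,w_\ell(x)\dd x,\qquad y\in[1/2,2].
\]
Suprema and infima of this function are always taken over $[1/2,2]$. We treat the sample moments first and the estimators afterwards.

\begin{proposition}
\label{pro:moments}
Under Assumptions~\ref{as:model}--\ref{as:k}, there are random variables $b^{(\ell)}_{n,ij}$ with $\inf\beta^{(\ell)}_{n,ij}\le b^{(\ell)}_{n,ij}\le\sup\beta^{(\ell)}_{n,ij}$ such that, jointly in $i\ne j$ and $\ell=1,2$,
\[
\sqrt k\,\bigl\{\hat e^{(\ell)}_{n,ij}-e^{(\ell)}(\gamma_{ij})\bigr\}-b^{(\ell)}_{n,ij}\dto G^{(\ell)}_{ij}.
\]
\end{proposition}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:model}--\ref{as:k}, the estimators in \eqref{eq:est} exist and are unique with probability tending to one. Jointly in $i\ne j$ and $\ell=1,2$,
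\begin{equation}
\label{eq:general}
\sqrt k\,\bigl(\hat\gamma^{(\ell)}_{n,ij}-\gamma_{ij}\bigr)-\frac{b^{(\ell)}_{n,ij}+b^{(\ell)}_{n,ji}}{2e^{(\ell)\prime}(\gamma_{ij})}
\dto\frac{G^{(\ell)}_{ij}+G^{(\ell)}_{ji}}{2e^{(\ell)\prime}(\gamma_{ij})}.
\end{equation}
For given $\ell$, the bias terms tend to zero, so that
\begin{equation}
\label{eq:clt}
\Bigl(\sqrt k\,\bigl(\hat\gamma^{(\ell)}_{n,ij}-\gamma_{ij}\bigr);\ i\ne j\Bigr)
\dto\Biggl(\frac{G^{(\ell)}_{ij}+G^{(\ell)}_{ji}}{2e^{(\ell)\prime}(\gamma_{ij})};\ i\ne j\Biggr),
\end{equation}
in each of the following two cases:
\begin{itemize}
\item[\textup{(a)}] $\sqrt k\,(k/n)^\xi\{\log(n/k)\}^{\ell/2}\to0$;
\item[\textup{(b)}] $D_{ij}(u,v)=O\{(u\wedge v)^\delta(u\vee v)^{1+\xi-\delta}\}$ as $u\vee v\to0$, for all $i\neq j$ and some $\delta\in(0,1+\xi]$.
\end{itemize}
\end{theorem}

Relation \eqref{eq:clt} is the conclusion of Theorem~4.8 in \citet{HS2026}. Case~(a) covers every $k=O(n^\alpha)$ with $\alpha<\xi/(\xi+1/2)$. Case~(b) puts no further restriction on $k$. With $\delta=1+\xi$, it is the bound used in the proof of their Lemma~A.4. There it is deduced from the second-order condition by dividing $(x,y)$ by $x\wedge y$. However, the resulting point lies outside the unit square, on which that condition is available, unless $x=y$. Dividing by $x\vee y$ gives only \eqref{eq:D}. The next result shows that this gap cannot be closed.

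\begin{proposition}
\label{pro:sharp}
Let $\gamma,\xi>0$, $c\ge0$ and $\ell\in\{1,2\}$, and let $k$ satisfy Assumption~\ref{as:k} but not condition~\textup{(a)}. There is a bivariate distribution that satisfies Assumptions~\ref{as:model} and~\ref{as:second}, with $\gamma_{12}=\gamma$ and the given $\xi$, for which \eqref{eq:clt} fails.
\end{proposition}

For example, take $\xi=1/2$ and $k=\lfloor\sqrt n/\log\log n\rfloor$. The distribution constructed in the proof then has $\sqrt k\,(\hat\gamma^{(\ell)}_{n,12}-\gamma)\to-\infty$ in probability along a subsequence.

\section{Concluding remarks}
\label{sec:concl}

The stochastic part of the argument is Proposition~\ref{pro:moments}. Its proof uses the \HR{} model only through \eqref{eq:partial} and the continuity of the partial derivatives of $R_{ij}$. By Euler's identity, \eqref{eq:partial} holds for every tail copula that is continuously differentiable on $(0,\infty)^2$, so the proposition extends to the clipped moments of all MGPDs with such bivariate tail copulas.

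The logarithm in condition~(a) comes from the bias alone. A factor of the same kind, $\{\log(n/k)\}^2$, appears in the bound of \citet[Theorem~1]{ELV2021} for the empirical variogram. The exponent $\ell/2$ found here reflects the Gaussian tails in \eqref{eq:HR}.

\begin{thebibliography}{99}
\small

\bibitem[Beirlant et~al.(2004)]{BGST2004}
Beirlant, J., Goegebeur, Y., Segers, J. and Teugels, J. (2004).
\emph{Statistics of Extremes: Theory and Applications}. Wiley.

\bibitem[B\"ucher et~al.(2026)]{BCEV2026}
B\"ucher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026).
Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

\bibitem[Cremers and Kadelka(1986)]{CK1986}
Cremers, H. and Kadelka, D. (1986).
On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L^E_p$.
\emph{Stochastic Process. Appl.} 21, 305--317.

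\bibitem[Einmahl et~al.(2006)]{EDL2006}
Einmahl, J.~H.~J., de~Haan, L. and Li, D. (2006).
Weighted approximations of tail copula processes with application to testing the bivariate extreme value condition.
\emph{Ann. Statist.} 34, 1987--2014.

\bibitem[Einmahl et~al.(2012)]{EKS2012}
Einmahl, J.~H.~J., Krajina, A. and Segers, J. (2012).
An M-estimator for tail dependence in arbitrary dimensions.
\emph{Ann. Statist.} 40, 1764--1793.

\bibitem[Engelke et~al.(2021)]{ELV2021}
Engelke, S., Lalancette, M. and Volgushev, S. (2021).
Learning extremal graphical structures in high dimensions. arXiv:2111.00840 (numbering as in the revised version).

\bibitem[Engelke and Volgushev(2022)]{EV2022}
Engelke, S. and Volgushev, S. (2022).
Structure learning for extremal tree models.
\emph{J. R. Stat. Soc. Ser. B} 84, 2055--2087.

\bibitem[Ghosh(1971)]{G1971}
Ghosh, J.~K. (1971).
A new proof of the Bahadur representation of quantiles and an application.
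\emph{Ann. Math. Statist.} 42, 1957--1961.

\bibitem[Hu and Segers(2026)]{HS2026}
Hu, S. and Segers, J. (2026).
Estimating the H\"usler--Reiss variogram matrix by clipped moments. arXiv:2607.19672.

\bibitem[H\"usler and Reiss(1989)]{HR1989}
H\"usler, J. and Reiss, R.-D. (1989).
Maxima of normal random vectors: between independence and complete dependence.
\emph{Statist. Probab. Lett.} 7, 283--286.

\end{thebibliography}

\appendix

\section{Lemmas and proofs}
\label{sec:proofs}

Throughout, $n$ is large enough that $2q\exp(c)<1$, and $\lambda=\log(1/q)$. With $U_{ti}=1-F_i(X_{ti})$, define
\[
T_n(\bm x)=\frac1k\sum_{t=1}^n\I\{\bm U_t\le q\bm x\},\qquad
R_n(\bm x)=\E\,T_n(\bm x)=\frac{C(q\bm x)}q,\qquad
W_n=\sqrt k\,(T_n-R_n).
\]
These functions vanish if a coordinate is negative. The $U_{ti}$ are uniform, so bounding variances by second moments gives, for nonnegative arguments,
\begin{equation}
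\label{eq:var}
\|W_{n,ij}(x,y)\|_2^2\le x,\qquad
\|W_{n,ij}(x,y)-W_{n,ij}(x',y')\|_2^2\le|x-x'|+|y-y'| .
\end{equation}
The same bounds hold for $W_{n,i}$, with $y$ and $y'$ omitted.

\subsection{Lemmas}

The first lemma is the grid argument familiar from the Glivenko--Cantelli theorem. It is the only tool needed for the ranks. The other two lemmas are deterministic.

\begin{lemma}[Substitution in monotone functions]
\label{lem:mono}
Let $f_n$ be random nondecreasing functions on $\mathbb R$, let $a\ge0$, and let $s_n=\Op(1)$. If $f_n(s)\le as+\op$ for each fixed $s$, then $f_n(s_n)\le as_n+\op$. The same is true with $\ge$, and hence with $=$, in both relations.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and round $s_n$ up to $s_n'\in\varepsilon\mathbb Z$. With probability as close to one as we wish, $s_n'$ lies in a finite set not depending on $n$. Hence
\[
f_n(s_n)\le f_n(s_n')\le as_n'+\op\le as_n+a\varepsilon+\op .
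\]
As $\varepsilon$ is arbitrary, the claim follows. For the reverse inequality, round down.
\end{proof}

\begin{lemma}[The second-order condition]
\label{lem:second}
Under Assumption~\ref{as:model}, Assumption~\ref{as:second} is equivalent to \eqref{eq:D} with the same $\xi$.
\end{lemma}

\begin{proof}
On $[0,1]^2$, let $L_p(x,y)=x+y-C_{ij}(px,py)/p$ and $L(x,y)=x+y-R_{ij}(x,y)$. By homogeneity of $R_{ij}$, \eqref{eq:D} says that $\sup|L_p-L|\le K'p^\xi$ for all $p\in(0,1)$. Passing to complementary events at $\bm x=(1/x,1/y)$, Assumption~\ref{as:second} says that
\[
\sup_{x,y\in[0,1]}\left|\frac{L_p(x,y)}{L_p(1,1)}-\frac{L(x,y)}{L(1,1)}\right|\le Kp^\xi .
\]
Both ratios lie in $[0,1]$ and both denominators in $[1,2]$. So the first bound implies the second with $K=2K'$. Conversely, the second bound at $(1,0)$ gives $|L_p(1,1)-L(1,1)|\le4Kp^\xi$, and the first follows with $K'=6K$.
\end{proof}

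In particular, for $x,y\in[0,1/q]$,
\begin{equation}
\label{eq:Rn}
|R_{n,ij}(x,y)-R_{ij}(x,y)|=q^{-1}|D_{ij}(qx,qy)|\le K'q^\xi(x\vee y)^{1+\xi}.
\end{equation}
To improve on this for small $x$, we combine it with a tail bound for the limit model, an idea also used by \citet{EV2022} for the bias of the empirical variogram.

\begin{lemma}[Size of the bias]
\label{lem:bias}
Under Assumptions~\ref{as:model}--\ref{as:k}, $\sup|\beta^{(\ell)}_{n,ij}|=O(\sqrt k\,q^\xi\lambda^{\ell/2})$. In case~\textup{(b)} of Theorem~\ref{thm:main}, $\sup|\beta^{(\ell)}_{n,ij}|=O(\sqrt k\,q^\xi)$.
\end{lemma}

\begin{proof}
In case~(b), $q^{-1}D_{ij}(qx,qy)=O(q^\xi x^\delta)$ uniformly in $x\le\exp(c)$ and $y\le2$, and it suffices to integrate. In general, let $\gamma=\gamma_{ij}$ and $x_n=\exp(-\gamma-\sqrt{8\gamma\xi\lambda})$, which is below $1/4$ for large $n$. For $x\le x_n$, the first term of \eqref{eq:HR} gives
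\[
R_{ij}(x,\sqrt x)\ge x\,\Phi\bigl(\sqrt{2\xi\lambda}\bigr)\ge x(1-q^\xi).
\]
Apply \eqref{eq:Rn} at $(x,\sqrt x)$ and use monotonicity in the second argument. For $x\le x_n$ and $y\ge1/2$, we find that $R_{ij}(x,y)$ and $R_{n,ij}(x,y)$ both lie between $x-(1+K')q^\xi\sqrt x$ and $x$. For $x>x_n$, apply \eqref{eq:Rn} at $(x,y)$. Altogether,
\[
\sup|\beta^{(\ell)}_{n,ij}|=O(\sqrt k\,q^\xi)\left\{\int\sqrt x\,w_\ell(x)\dd x+(c-\log x_n)^\ell\right\}=O(\sqrt k\,q^\xi\lambda^{\ell/2}).\qedhere
\]
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Lemma~\ref{lem:der}]
From \eqref{eq:HR} and $x\phi(z_1)=y\phi(z_2)$, we get $\partial_\gamma R(x,1;\gamma)=-\phi(z_2)/(2\sqrt\gamma)$. This has Gaussian decay in $\log x$, locally uniformly in $\gamma$, so we may differentiate \eqref{eq:e} under the integral sign. Substituting $u=-z_2=(\log x-\gamma/2)/\sqrt\gamma$ yields
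\[
e^{(\ell)\prime}(\gamma)=-\frac\ell2\int_{-\infty}^{z}\{\sqrt\gamma\,(z-u)\}^{\ell-1}\phi(u)\dd u<0 .
\]
This equals $-\Phi(z)/2$ for $\ell=1$ and $-\sqrt\gamma\,\{z\Phi(z)+\phi(z)\}$ for $\ell=2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:moments}]
Fix $i\ne j$ and $\ell$, and write $w=w_\ell$ and $\beta_n=\beta^{(\ell)}_{n,ij}$. For $0<x\le\exp(c)$, let $qS_{ni}(x)$ be the $\lfloor(n+1)qx\rfloor$-th smallest of $U_{1i},\ldots,U_{ni}$, or zero if that index is zero. Almost surely there are no ties, and $(n+1)\{1-\hat F_i(X_{ti})\}$ is the rank of $U_{ti}$. Hence $\hat Y_{ti}\ge-\log x$ if and only if $U_{ti}\le qS_{ni}(x)$, and \eqref{eq:layer} gives
\begin{equation}
\label{eq:rep}
\hat e^{(\ell)}_{n,ij}=\int T_{n,ij}\bigl(S_{ni}(x),S_{nj}(1)\bigr)\,w(x)\dd x .
\end{equation}
Further, $kT_{n,i}(S_{ni}(x))=\lfloor kx+qx\rfloor$ and $qx\le x\wedge1$, so that
\begin{equation}
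\label{eq:count}
|T_{n,i}(S_{ni}(x))-x|\le x\wedge k^{-1}\le\sqrt{x/k}.
\end{equation}

\smallskip\noindent\emph{Step 1: the thresholds.}
Fix $x$, and put $\sigma_{ni}(x)=\sqrt k\,\{S_{ni}(x)-x\}$. For fixed $r$, the bound \eqref{eq:var} gives
\[
f_n(r):=\sqrt k\,\{T_{n,i}(x+r/\sqrt k)-x\}=r+W_{n,i}(x)+\op .
\]
The function $f_n$ is nondecreasing, and $|f_n(\sigma_{ni}(x))|\le k^{-1/2}$ by \eqref{eq:count}. For large $M$ and $n$, we have $f_n(-M)<-1$ and $f_n(M)>1$ with probability close to one, and then $|\sigma_{ni}(x)|<M$. Thus $\sigma_{ni}(x)=\Op(1)$, and Lemma~\ref{lem:mono}, applied to $f_n-W_{n,i}(x)$, yields
\begin{equation}
\label{eq:quantile}
\sigma_{ni}(x)=-W_{n,i}(x)+\op .
\end{equation}

\smallskip\noindent\emph{Step 2: inserting the first threshold.}
Fix $s\in\mathbb R$ and let $y_n=1+s/\sqrt k$. For fixed $x$ and $r$, it follows from \eqref{eq:var}, \eqref{eq:Rn}, $\sqrt k\,q^\xi\to0$ and the continuity of $\dot R^i_{ij}$ that
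\[
\sqrt k\,\{T_{n,ij}(x+r/\sqrt k,y_n)-R_{n,ij}(x,y_n)\}-W_{n,ij}(x,1)=\dot R^i_{ij}(x,1)\,r+\op .
\]
The left side is nondecreasing in $r$, so Lemma~\ref{lem:mono} lets us take $r=\sigma_{ni}(x)$. Put $A_n(x)=W_{n,ij}(x,1)-\dot R^i_{ij}(x,1)W_{n,i}(x)$. By \eqref{eq:quantile}, for each $x$,
\[
\rho_n(x):=\sqrt k\,\{T_{n,ij}(S_{ni}(x),y_n)-R_{n,ij}(x,y_n)\}-A_n(x)=\op .
\]
When $x$ is replaced by $S_{ni}(x)$, the joint count changes by no more than the marginal count. So, by \eqref{eq:count},
\begin{align*}
\sqrt k\,|T_{n,ij}(S_{ni}(x),y_n)-T_{n,ij}(x,y_n)|
&\le\sqrt k\,|T_{n,i}(S_{ni}(x))-T_{n,i}(x)|\\
&\le\sqrt x+|W_{n,i}(x)| .
\end{align*}
Hence $|\rho_n(x)|\le\sqrt x+|W_{n,i}(x)|+|W_{n,ij}(x,y_n)|+|A_n(x)|$, and \eqref{eq:var} and \eqref{eq:partial} give
\[
\|\rho_n(x)\|_2\le5\sqrt x .
\]
A sequence that is bounded in $L^2$ and tends to zero in probability tends to zero in $L^1$. Since $\int\sqrt x\,w(x)\dd x<\infty$, Fubini's theorem and dominated convergence give
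\begin{equation}
\label{eq:L1}
\E\int|\rho_n(x)|\,w(x)\dd x\to0 .
\end{equation}

\smallskip\noindent\emph{Step 3: inserting the second threshold.}
Let $\kappa=\int\dot R^j_{ij}(x,1)\,w(x)\dd x$. By \eqref{eq:partial} and dominated convergence, $\sqrt k\int\{R_{ij}(x,y_n)-R_{ij}(x,1)\}\,w(x)\dd x\to\kappa s$. Together with \eqref{eq:L1}, this shows that the nondecreasing function
\[
g_n(s)=\int\Bigl[\sqrt k\,\bigl\{T_{n,ij}(S_{ni}(x),1+s/\sqrt k)-R_{ij}(x,1)\bigr\}-A_n(x)\Bigr]w(x)\dd x
\]
satisfies $g_n(s)=\kappa s+\beta_n(1+s/\sqrt k)+\op$ for each fixed $s$. Apply the two halves of Lemma~\ref{lem:mono} to $g_n-\sup\beta_n$ and $g_n-\inf\beta_n$, at the point $\sigma_{nj}(1)=-W_{n,j}(1)+\op$. In view of \eqref{eq:rep} and \eqref{eq:e}, the result is
\begin{equation}
\label{eq:sandwich}
\inf\beta_n+\op\le\sqrt k\,\bigl\{\hat e^{(\ell)}_{n,ij}-e^{(\ell)}(\gamma_{ij})\bigr\}-G^{(\ell)}_{n,ij}\le\sup\beta_n+\op,
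\end{equation}
where $G^{(\ell)}_{n,ij}=\int A_n(x)\,w(x)\dd x-\kappa W_{n,j}(1)$. Let $b^{(\ell)}_{n,ij}$ be the point of $[\inf\beta_n,\sup\beta_n]$ nearest to the middle term of \eqref{eq:sandwich}. The two differ by $\op$, so it remains to prove that the $G^{(\ell)}_{n,ij}$ converge jointly to the $G^{(\ell)}_{ij}$.

\smallskip\noindent\emph{Step 4: the central limit theorem.}
The variable $G^{(\ell)}_{n,ij}$ is given by \eqref{eq:B} with $W_n$ in place of $W$. For either process, \eqref{eq:partial} bounds the $L^2$ norm of the integrand by the integrable function $(2\sqrt x+x)\,w(x)$. In particular, the $G^{(\ell)}_{ij}$ are well defined, centered and jointly Gaussian. By \eqref{eq:R},
\[
\E\{W_n(\bm x)W_n(\bm y)\}=R_n(\bm x\wedge\bm y)-qR_n(\bm x)R_n(\bm y)\to R(\bm x\wedge\bm y).
\]
By dominated convergence, the covariance matrix of the $G^{(\ell)}_{n,ij}$, over all $i\neq j$ and $\ell$, tends to that of the $G^{(\ell)}_{ij}$. Finally, $G^{(\ell)}_{n,ij}=k^{-1/2}\sum_{t=1}^n(\psi_t-\E\psi_t)$, where
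\[
\psi_t=\int\I\{U_{ti}\le qx\}\bigl[\I\{U_{tj}\le q\}-\dot R^i_{ij}(x,1)\bigr]w(x)\dd x-\kappa\,\I\{U_{tj}\le q\}.
\]
Since $|\psi_t|\le\{c-\log(U_{ti}/q)\}_+^\ell+\kappa\,\I\{U_{tj}\le q\}$, we have $\E|\psi_t|^3=O(q)$, and hence $nk^{-3/2}\,\E|\psi_t|^3=O(k^{-1/2})$. Lyapunov's theorem and the Cram\'er--Wold device give the joint convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta_n=(\hat e^{(\ell)}_{n,ij}+\hat e^{(\ell)}_{n,ji})/2-e^{(\ell)}(\gamma_{ij})$. By Proposition~\ref{pro:moments} and Lemma~\ref{lem:bias}, $\Delta_n=\Op(k^{-1/2}+q^\xi\lambda)$. As $\sqrt k\,q^\xi\to0$ and $q^\xi\lambda^2\to0$, we get $\sqrt k\,\Delta_n^2=\op$. By Lemma~\ref{lem:der}, $e^{(\ell)}$ is strictly decreasing and has a smooth inverse near $e^{(\ell)}(\gamma_{ij})$. So \eqref{eq:est} has a unique solution with probability tending to one, and Taylor's formula gives
\[
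\sqrt k\,\bigl(\hat\gamma^{(\ell)}_{n,ij}-\gamma_{ij}\bigr)=\frac{\sqrt k\,\Delta_n}{e^{(\ell)\prime}(\gamma_{ij})}+\op .
\]
Now \eqref{eq:general} follows from Proposition~\ref{pro:moments}. In cases (a) and (b), Lemma~\ref{lem:bias} shows that $b^{(\ell)}_{n,ij}\to0$, which gives \eqref{eq:clt}.
\end{proof}

\subsection{Construction of the counterexample}

\begin{proof}[Proof of Proposition~\ref{pro:sharp}]
Write $R=R(\cdot,\cdot\,;\gamma)$. By \eqref{eq:HR}, $R$ is the distribution function of a measure with density
\[
r(u,v)=\frac1{v\sqrt\gamma}\,\phi\left(\frac{\sqrt\gamma}2+\frac{\log(u/v)}{\sqrt\gamma}\right).
\]
The function $m(u)=u-R(u,1)$ is nondecreasing on $[0,1]$, with $m(1)>0$ and
\[
0\le m(u)\le u\,\Phi\bigl(\sqrt\gamma/2+(\log u)/\sqrt\gamma\bigr)=O(u^{1+\xi}).
\]
As $R$ is symmetric, $C_0(u,v)=R(u,v)+m(u)m(v)/m(1)$ is a copula, and its density is at least $r$.

We perturb $C_0$ at a sparse sequence of scales. Let $\varepsilon_n=\exp(-\sqrt{\gamma\xi\lambda})$, with $n$ so large that $\varepsilon_n<1/4$. Let $a_n$ be the continuous trapezoidal function that vanishes outside $[\varepsilon_n,1]$ and equals one on $[2\varepsilon_n,1/2]$. Let $h$ be the one that vanishes outside $[1/4,3]$ and equals one on $[1/2,2]$. Put
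\[
P_n(u,v)=q_n^{1+\xi}\,a_n(u/q_n)\,h(v/q_n).
\]
On the support of $P_n$, we have $\varepsilon_n/3\le u/v\le4$ and $v\le3q_n$. Hence, almost everywhere on that set,
\[
|\partial_u\partial_vP_n|\le\frac{4q_n^{\xi-1}}{\varepsilon_n}=q_n^{\xi-1+o(1)},\qquad
r\ge\frac{\phi\bigl(\sqrt{\xi\lambda}+O(1)\bigr)}{3q_n\sqrt\gamma}=q_n^{\xi/2-1+o(1)} .
\]
It follows that $|\partial_u\partial_vP_n|\le r$ for all large $n$. Since (a) fails, there is an infinite set $N$ of such $n$ on which $\sqrt k\,q^\xi\lambda^{\ell/2}$ is bounded away from zero. After thinning $N$, the intervals $[q_n/4,3q_n]$, $n\in N$, are disjoint subsets of $(0,1)$. Define
\[
C=C_0+\sum_{n\in N}P_n .
\]
The $P_n$ have disjoint supports and vanish on the boundary of the unit square. So $C$ has a nonnegative density and uniform margins. Moreover,
\[
0\le C(u,v)-R(u,v)\le m(v)+(4v)^{1+\xi}=O(v^{1+\xi}).
\]
Let $\bm X=1-\bm U$ with $\bm U\sim C$. The last display shows that $\bm X$ has tail copula $R$ and satisfies \eqref{eq:D}. Thus Assumption~\ref{as:model} holds, and so does Assumption~\ref{as:second} by Lemma~\ref{lem:second}.

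For $n\in N$, we have $C-R\ge P_n\ge0$. Therefore $\inf\beta^{(\ell)}_{n,21}\ge0$ and
\[
\inf\beta^{(\ell)}_{n,12}\ge\sqrt k\,q^\xi\int_{2\varepsilon_n}^{1/2}w_\ell(x)\dd x\sim\sqrt k\,q^\xi(\gamma\xi\lambda)^{\ell/2}.
\]
Let $Z_n$ and $Z$ denote the two sides of \eqref{eq:general} for $(i,j)=(1,2)$. Since $e^{(\ell)\prime}(\gamma)<0$, there is $\eta>0$ such that $\sqrt k\,(\hat\gamma^{(\ell)}_{n,12}-\gamma)\le Z_n-\eta$ for all large $n\in N$, whenever the estimator exists. If \eqref{eq:clt} held, passing to the limit along $N$ would give $\E\arctan Z\le\E\arctan(Z-\eta)$, which is impossible.
\end{proof}

\end{document}
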